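# Regular ω-languages are identifiable in the limit from positive data and membership queries with time and data polynomial in their two-sided nondeterministic size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Angluin proved that the class $\mathrm{DBW}\cap\mathrm{DCW}$ can be identified in the limit from positive data and membership queries with polynomial time and data [2]. Her algorithm builds one state for each class of the right congruence of the target. The bounds are therefore in terms of deterministic automata, and the method does not reach all regular ω-languages.

Later work mostly uses negative examples in place of queries. Angluin, Fisman and Shoval obtained polynomial bounds for deterministic automata that are isomorphic to their right congruence, and showed that there are no such bounds for nondeterministic Büchi automata [4]. Bohn and Löding identify every regular ω-language in polynomial time, but without a polynomial bound on the data in general [5]. Löding and Walukiewicz obtained both bounds for history-deterministic co-Büchi automata [14], and proposed chains of such automata [10] as the next case. With equivalence queries, Angluin, Antonopoulos and Fisman learn strongly unambiguous Büchi automata [3].

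We extend Angluin's theorem to all regular ω-languages and to unrestricted nondeterminism. Positive data and membership queries yield a correct conjecture with time and data polynomial in the sizes of *nondeterministic* Büchi automata for the target and its complement. This is the analogue of measuring a Boolean function by its DNF and CNF sizes together, as Bshouty does [6]. The measure can be exponentially smaller than every deterministic or history-deterministic automaton, even within $\mathrm{DBW}\cap\mathrm{DCW}$. If subset queries about nondeterministic automata are allowed, the automaton for the complement is not needed.

Appendix A shows that with membership queries neither automaton can be left out of the measure. It also extends the result to a measure that covers deterministic Rabin, Streett and Muller automata, layered automata [7], and chains of co-Büchi automata.

The result has two limitations. First, Angluin requires the conjecture to stay syntactically the same on all supersets of the characteristic sample, whereas the usual definition [4, 9] requires only that it stay correct. Our nondeterministic bound is for the usual definition. We meet the stronger requirement with data polynomial in the size of a deterministic parity automaton. Second, our samples may encode automata, and the polynomials have high degree, so the algorithm is not meant to be practical.

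## 2 Preliminaries

We fix a finite alphabet $\Sigma$; all our bounds are also polynomial in $|\Sigma|$. The complement of $L\subseteq\Sigma^\omega$ is written $\overline L$. A finite string is **live** for $L$ if it is a prefix of a word in $L$. A pair $(u,v)$ of finite strings with $v$ nonempty represents $uv^\omega$ and has size $|u|+|v|$. For a finite set $S$ of pairs, $\mathit{size}(S)$ is their total size.

A nondeterministic Büchi automaton (NBW) has a set of initial states, a transition relation, and a set of accepting states. It accepts a word if some run on it from an initial state visits accepting states infinitely often. DBW and DCW stand for deterministic Büchi and co-Büchi automata and for their language classes. A deterministic parity automaton (DPW) gives each state an integer priority, and accepts if the least priority seen infinitely often is even. NBWs and DPWs both recognize exactly the regular ω-languages.

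A state of an NBW $M$ is **useful** if it is reachable and some accepting run starts at it. A string is live for $L(M)$ exactly when it labels a walk from an initial state to a useful state. We use the following standard facts.

- **(F1)** Replacing a finite initial part of a run does not affect whether it is accepting.
- **(F2)** Given two NBWs, one can decide in polynomial time whether their languages intersect. If they do, one can compute a pair representing a common word, which we call their **witness**.
- **(F3)** An NBW for the union of a list of NBWs is computable in polynomial time. So are NBWs for the language of a DPW and for its complement.

### 2.1 Sizes and the class DBW ∩ DCW

Automata are given by binary codes in a standard way, and the **size** of an automaton is the length of its code. For NBWs and DPWs this is at least the number of states and at most polynomial in it. Let $\mathit{nb}(L)$ and $\mathit{dp}(L)$ be the least sizes of an NBW and of a DPW for $L$. The **two-sided nondeterministic size** of $L$ is
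$$\mathit{nd}(L)=\mathit{nb}(L)+\mathit{nb}(\overline L).$$
By (F3), it is bounded by a polynomial in $\mathit{dp}(L)$.

It can be much smaller. Consider the words over $\{0,1,\#\}$ that contain $\#$ and have a $1$ exactly $m$ positions before the first $\#$. This language lies in $\mathrm{DBW}\cap\mathrm{DCW}$, and both it and its complement have NBWs with $O(m)$ states. However, the $2^m$ strings in $\{0,1\}^m$ lie in different classes of its right congruence.

A DBW is **weak** if no strongly connected component contains both accepting and non-accepting states. Weak DBWs recognize exactly $\mathrm{DBW}\cap\mathrm{DCW}$. We use Angluin's algorithm $\mathrm{ID}^\omega$ [2] as a subroutine. On a positive sample $S$ it builds a DBW state by state using membership queries, in time polynomial in $\mathit{size}(S)$ and the number of states built. If $L\in\mathrm{DBW}\cap\mathrm{DCW}$ has $r$ right congruence classes, there is a sample of size $O(r^3)$ on all of whose supersets it outputs the same weak $r$-state DBW for $L$.

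### 2.2 Positive data and queries

A **sample** of $L$ is a finite set of pairs representing words in $L$. A learner receives a sample, asks queries about $L$, and outputs an NBW. A **membership query** asks whether a given pair represents a word in $L$. A **restricted subset query** asks whether $L(M)\subseteq L$ for a given NBW $M$, and is answered only yes or no. (In [2], $M$ must be a DBW.)

The learner **identifies $L$ in the limit** if its outputs are eventually one fixed automaton for $L$, on every increasing sequence of samples that eventually includes each pair representing a word in $L$.

A sample $S_L$ is **characteristic** if the learner outputs an automaton for $L$ on every sample of $L$ that contains $S_L$. It is **stable** if, in addition, all these outputs are identical. A stable characteristic sample guarantees identification in the limit.

## 3 Identifiability of the regular ω-languages

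Our main result is the following.

**Theorem 1.** *There is an algorithm that identifies every regular ω-language in the limit from positive data and membership queries, and has these properties.*

1. *On every sample $S$ it runs in time polynomial in $\mathit{size}(S)$, and its output accepts all the examples in $S$.*
2. *Every regular $L$ has a characteristic sample of size polynomial in $\mathit{nd}(L)$.*
3. *Every regular $L$ has a stable characteristic sample of size polynomial in $\mathit{dp}(L)$. If $L\in\mathrm{DBW}\cap\mathrm{DCW}$, the output on that sample is a minimum DBW.*

A DBW is a DPW with two priorities, so parts 1 and 3 contain the theorem of [2]. For subset queries we obtain more.

**Theorem 2.** *With restricted subset queries in place of membership queries, Theorem 1 holds with $\mathit{nb}(L)$ in place of $\mathit{nd}(L)$.*

The learner will build a pool of automata such that both $L$ and $\overline L$ are unions of languages in the pool. Queries then single out the members contained in $L$.

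One way to fill the pool is to let the sample encode automata. Allowing arbitrary supersets is the usual guard against such coding [12], and with positive data it is a real obstacle: $L$ may have few short examples, and a superset may contain most of them. We therefore use two methods. If the short live strings greatly outnumber the examples in the sample, a suitable code survives. Otherwise the learner has time to explore all the short live strings by queries. It runs both methods and need not know which one succeeds.

### 3.1 Many live strings

We use the explicit extractors of Guruswami, Umans and Vadhan [13], with error $1/4$, seed length $O(\log N)$, and output length at least half the min-entropy. Collecting the outputs over all seeds gives the following statement.

> There are an integer constant $c$ and a polynomial time algorithm that, given $N\ge2$, $1\le k\le N$ and $x\in\{0,1\}^N$, computes a set $\Gamma_k(x)\subseteq\{0,1\}^m$ with at most $N^c$ elements. Here $m=m(N,k)\ge k/2$. For every $X\subseteq\{0,1\}^N$ with $|X|\ge 2^k$, the set $\Gamma_k(X)=\bigcup_{x\in X}\Gamma_k(x)$ has more than $2^{m-1}$ elements.

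The use of extractors as codes that tolerate many spurious symbols is due to Ta-Shma and Zuckerman [17]. Here we must also write the codeword using only elements of a set $K$ that the decoder does not know. Put
$$Z(s,N)=8(sN^c)^4.$$

**Lemma 3.** *There is an algorithm* Decode *that takes positive integers $s,t,N$ with $N\ge\max(t,2)$ and a set $P\subseteq\{0,1\}^N$ with $|P|\le s$. It outputs a list of binary strings in time polynomial in $s$ and $N$, and has the following property.*

*For all $t,N$, every $K\subseteq\{0,1\}^N$ and every binary string $z$ with $|z|\le t$, there is $K_z\subseteq K$ with $|K_z|\le 2t^2N^c$ such that, for all $s$ and $P$, the list contains $z$ whenever*
$$K_z\subseteq P\qquad\text{and}\qquad |K|\ge\min\{2^t,Z(s,N)\}.$$

*Proof.* Let $k$ be least with $2^k\ge4(sN^c)^4$, so that $2^k\le Z(s,N)$. If $k>t$, Decode lists all strings of length at most $t$. There are fewer than $2^k$ of them.

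Otherwise it computes
$$T=\{a\oplus a' : a,a'\in\Gamma_k(P)\},$$
where $\oplus$ is bitwise addition modulo 2. Then $|T|\le(sN^c)^2\le 2^{k/2-1}\le2^{m-1}$.

For a binary string $y$ of length at most $t$, let $\hat y$ be $y$ padded with zeros to length $N$. Call $y$ *supported* if $\Gamma_k(\hat y)\subseteq T$. Since $|T|\le 2^{m-1}$, fewer than $2^k$ strings of any one length are supported. Decode lists the strings of length at most $t$ all of whose nonempty prefixes are supported. It finds them by extending one bit at a time, which takes polynomial time.

To define $K_z$, consider every $k$ with $1\le k\le t$ and $2^k\le|K|$. The set $\Gamma_k(K)$ contains more than half of $\{0,1\}^m$, so it meets each of its translates. Hence each element of $\{0,1\}^m$ is a sum of two elements of $\Gamma_k(K)$. For each nonempty prefix $y$ of $z$ and each $a\in\Gamma_k(\hat y)$, choose $x,x'\in K$ such that $a$ is the sum of an element of $\Gamma_k(x)$ and an element of $\Gamma_k(x')$. Put $x$ and $x'$ in $K_z$. In total this selects at most $2t^2N^c$ elements.

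Suppose the two conditions of the lemma hold. If Decode chooses $k>t$, it lists $z$. Otherwise $2^k\le\min\{2^t,Z(s,N)\}\le|K|$, so this $k$ was considered in defining $K_z$. All nonempty prefixes of $z$ are then supported, and $z$ is listed. □

### 3.2 Few live strings

Fix a nonempty regular language $L$. For $t\ge1$ put $b(t)=72t^{14}$, and let $K(t)$ be the set of live strings of length at most $b(t)$.

Sparse regular languages are finite unions of expressions $x_0y_1^*x_1\cdots y_k^*x_k$ [16]. We need a form of these expressions that can be counted in terms of $|K(t)|$.

A **$t$-pattern** is a sequence of at most $6t^4$ items. Each item is a letter or a **star** $(y^g)^*$, where $1\le|y|\le t$ and $1\le g\le t$. Each star must satisfy two conditions.

- The items immediately before it are letters spelling $y^{t+1}$.
- The item after it, if any, is a letter different from the first letter of $y$.

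An **instance** of a pattern is obtained by replacing each star by $y^{gj}$, with $j\ge0$ chosen separately for each star. The instance is **small** if every $j$ is at most $t$. A pattern is **live** if it has a live instance. We also use a pattern to denote its set of instances.

Prefixes of live patterns are live patterns. A star is determined by $|y|$, $g$ and the preceding letters, so a pattern has at most $|\Sigma|+t^2$ extensions by one item.

**Lemma 4.** *Suppose $L$ has an NBW with at most $t$ states. Then every live $t$-pattern has a live small instance, and has at most $|K(t)|$ small instances. There are at most $|K(t)|^4$ live $t$-patterns.*

*Proof.* Take a live instance and a walk on it from an initial state to a useful state. If a star is replaced by $j\ge t$ copies of $y^g$, a state repeats at the boundaries of these copies, and we can delete the copies in between. Repeating this gives a live small instance. Small instances have length at most $\mu=6t^7$.

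Suppose the pattern has $k$ stars. Write its live small instance as
$$x_0\,y_1^{e_1}\,x_1\cdots y_k^{e_k}\,x_k,$$
where the $x_i$ are the stretches of letters in the pattern. Since $x_{i-1}$ ends in $y_i^{t+1}$, the walk has a loop there labeled $y_i^{h_i}$, with $1\le h_i\le t$. Repeat each of these loops between $0$ and $\mu$ extra times. The resulting strings are live and have length at most $\mu+kt^2\mu\le2\mu^2=b(t)$.

These strings are distinct. Indeed, for $i\ge1$ the stretch $x_i$ either begins with a letter other than the first letter of $y_i$, or is empty and last. So the exponents can be read off from left to right. Thus $(\mu+1)^k\le|K(t)|$, and the number $(t+1)^k$ of small instances obeys the same bound.

Finally, a live pattern is determined by a live small instance together with the following data for each star: the two endpoints of its replacement, and the pair $(|y|,g)$. This gives fewer than $(\mu+1)^3$ choices per star. If $k$ is the largest number of stars in a live pattern, the number of live patterns is therefore at most $|K(t)|(\mu+1)^{3k}\le|K(t)|^4$. □

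Let $\mathcal P_t$ consist of the following languages.

- $\pi y^\omega$, where $\pi$ is a live $t$-pattern ending in letters that spell $y$, and $1\le|y|\le t$.
- $\pi\Sigma^\omega$, where $\pi$ is a $t$-pattern that is not live and extends a live pattern by one item.

An NBW for each of them can be built from the pattern in time polynomial in $t$.

The first step of the next proof is the usual growth dichotomy for automata (see [11]). The pumping step comes from the theory of unary automata [8, 15].

**Lemma 5.** *Suppose $L$ has an NBW with at most $t$ states and $|K(t)|<2^t$. Let $M$ be an NBW with at most $t$ states that recognizes $L$ or $\overline L$. Then $L(M)$ is a union of members of $\mathcal P_t$.*

*Proof.* Call a finite string *periodic* if it is a prefix of $y^\omega$ for some $y$ with $1\le|y|\le t$. Substrings of periodic strings are periodic, and so are all strings of length at most $t$.

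*Step 1: every live string is a concatenation of at most $2t-1$ periodic strings.* In the NBW for $L$, let $p$ be a useful state on a cycle, and let $y$ label a shortest cycle at $p$. We claim that every walk from $p$ within its strongly connected component is labeled by a prefix of $y^\omega$.

Otherwise take a shortest counterexample. Its proper prefixes give distinct pairs consisting of a state and a length modulo $|y|$, so it has length at most $t^2$. Extend it to a closed walk at $p$ with label $y'$, where $|y'|\le2t^2$. Then $y^{|y'|}$ and $(y')^{|y|}$ are different strings of the same length, at most $2t^3$, and both label closed walks at $p$. Going to $p$ and making $t$ choices between them gives $2^t$ live strings of length at most $t+2t^4$. This contradicts $|K(t)|<2^t$.

A walk changes component at most $t-1$ times. Treating each such transition as a separate one-letter string proves Step 1.

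*Step 2: a pattern for a given word.* Let $w\in L(M)$, and fix an accepting run on it. Cut pieces $f_1,f_2,\ldots$ from the front of $w$, each time taking the longest periodic prefix of the remainder. Stop when $2t$ pieces have been cut. Stop earlier if the remainder is $v^\omega$ with $1\le|v|\le t$; for any other remainder a longest periodic prefix exists.

Consider a piece $f$, and let $a$ be the next letter of $w$. Then $|f|\ge t$, and $fa$ is not periodic. Write $f=xy^e$, where $|y|\le t$ is a period of $f$ and $|x|<|y|$. The letter $a$ differs from the first letter of $y$. We associate a *block* with $f$. If $e\le t$, the block is $f$ itself.

Suppose $e>t$. Let $p$ and $p'$ be the states of the run before and after $y^e$. Some state $q$ occurs at two boundaries of copies of $y$ that are $g$ copies apart, with $1\le g\le t$. Choose the least $d\equiv e\pmod g$ such that $y^d$ labels a walk from $p$ to $p'$ that is in state $q$ at some boundary.

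At each boundary of that walk, record the state, the number of copies read modulo $g$, and whether $q$ has occurred at a boundary so far. By minimality these records are distinct, so $d<2t^2$. If $d\le t$, add $g$ to it until it first exceeds $t$. Now $t<d\le\min\{e,2t^2\}$, and the block is
$$x\,y^{d}\,(y^g)^*.$$
The piece $f$ is an instance of this block. Because of the loop at $q$, every instance labels a walk with the same endpoints as the run on $f$.

Let $\pi$ be the concatenation of the blocks, followed by $v$ if we stopped early. Each block has at most $3t^3$ items and begins with the same letter as its piece. So $\pi$ is a $t$-pattern, and some prefix of $w$ is an instance of it. If we stopped early, (F1) gives $w\in\pi v^\omega\subseteq L(M)$.

*Step 3: if $2t$ pieces were cut, then $\pi$ is not live.* Let $f'_1\cdots f'_{2t}$ be an instance, split according to the blocks. For $i<2t$, let $a$ be the first letter of $f'_{i+1}$. We claim that $f'_ia$ is not periodic.

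For a block without a star this holds by construction. Otherwise $f'_i$ has period $\ell=|y|$ and length at least $(t+1)\ell\ge t+\ell$. Suppose $f'_ia$ had a period $\ell'\le t$. Then the letters $\ell'$, $\ell+\ell'$ and $\ell$ positions before $a$ would in turn all equal $a$. The last of these is the first letter of $y$, a contradiction.

By induction on $j<2t$, a prefix of the instance that is a concatenation of $j$ periodic strings has length at most $|f'_1\cdots f'_j|$. Since $f'_{2t}$ is nonempty, Step 1 shows that the instance is not live.

*Step 4: conclusion.* If $\pi$ is live, then we stopped early, and $\pi v^\omega$ is a member of $\mathcal P_t$ that contains $w$ and lies in $L(M)$.

If $\pi$ is not live, then $w\notin L$, so $L(M)=\overline L$. Let $\pi'$ be the shortest prefix of $\pi$ that is not live. It is nonempty because $L\neq\emptyset$. Then $\pi'\Sigma^\omega\in\mathcal P_t$ and $w\in\pi'\Sigma^\omega\subseteq\overline L$. □

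### 3.3 Representative samples and the algorithm

Put $N(t)=|\Sigma|\,b(t)$. We identify strings over $\Sigma$ of length at most $b(t)$ with distinct elements of $\{0,1\}^{N(t)}$, by writing each letter as a unit vector and padding with zeros. As in [2], $E(S)$ denotes the set of pairs $(u',v)$ such that $u'$ is a suffix of $u$ for some $(u,v)\in S$.

Let $L\ne\emptyset$, let $t\ge\mathit{nb}(L)$, and let $Y$ be a set of binary strings of length at most $t$. A sample $S$ of $L$ is **representative for $(t,Y)$** if it satisfies the following conditions.

1. $\mathit{size}(S)\ge t$.
2. For every live string $x$ there is $(u',v)\in E(S)$ with $xu'v^\omega\in L$.
3. For each $z\in Y$, every string in the set $K(t)_z$ of Lemma 3 is a prefix of the first component of some pair in $S$.

Any sample of $L$ that contains a representative sample is again representative.

**Lemma 6.** *There is a representative sample for $(t,Y)$ of size polynomial in $t$ and $|Y|$.*

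*Proof.* Take an NBW for $L$ of size at most $t$. For each useful state $p$, choose a string $x_p$ of length less than $t$ that leads to $p$. By (F2), there is also a pair $(u_p,v_p)$ of polynomial size that is accepted from $p$. Include each pair $(x_pu_p,v_p)$. Every live string leads to a useful state, so condition 2 holds.

For each string $x$ required by condition 3, choose a useful state $p$ to which it leads, and include $(xu_p,v_p)$. There are at most $2|Y|t^2N(t)^c$ such strings, each of length at most $b(t)$. Finally, for one included pair $(u,v)$, also include $(uv^t,v)$. This gives condition 1. □

*Proof of Theorem 1.* If $S$ is empty, the algorithm outputs the one-state DBW for $\emptyset$. This settles the case $L=\emptyset$. Otherwise let $s=\mathit{size}(S)$. The algorithm has three stages.

*Building the pool.* For each $t=1,\ldots,s$, do both of the following.

(a) Run Decode with $s,t,N(t)$ and the set $P$ of prefixes of length at most $b(t)$ of first components of pairs in $S$. Note that $|P|\le s$. Add to the pool each NBW whose code is listed. Keep each DPW whose code is listed in a separate list.

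(b) Search for the live $t$-patterns, starting with the empty pattern and examining every one-item extension of each pattern found live. To test a pattern, test its small instances, and declare it live if one of them is. To test a string $x$, query $(xu',v)$ for all $(u',v)\in E(S)$, and declare $x$ live if some answer is yes. Abandon the search if it needs more than
$$(|\Sigma|+t^2)(t+1)\,Z(s,N(t))^5$$
string tests. If it finishes, add to the pool an NBW for each member of $\mathcal P_t$, as determined by these tests.

*Filtering the pool.* To check an NBW $C$, compute its witness with each pool member whose language meets $L(C)$, and ask a membership query about each witness. Say that $C$ **passes** if all the answers are yes. Let $H$ be an NBW for the union of the pool members that pass.

*Choosing the output.* Call a deterministic automaton $D$ **confirmed** if an NBW for it passes and $L(H)\subseteq L(D)$. By (F2) and (F3), this can be checked in polynomial time.

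Run $\mathrm{ID}^\omega$ on $S$, abandoning it if it builds more than $s$ states. If it returns a weak DBW that is confirmed, choose that automaton. Otherwise choose the confirmed DPW in the separate list whose code is least in length-lexicographic order, converted to an NBW. If there is none, choose $H$. Output the chosen automaton if it accepts all the examples, and an automaton for $\Sigma^\omega$ if it does not.

Since $t\le s$, both $N(t)$ and $Z(s,N(t))$ are polynomial in $s$. Thus every stage takes polynomial time, which proves part 1.

For part 2, let $M^+$ and $M^-$ be smallest NBWs for $L$ and $\overline L$. Suppose $S$ is representative for $(t,Y)$, where $t\ge\mathit{nd}(L)$ and $Y$ contains the codes of $M^+$ and $M^-$. By condition 1, the algorithm tries this value of $t$. We claim that both $L$ and $\overline L$ are unions of languages in the pool. Write $Z=Z(s,N(t))$.

If $|K(t)|\ge\min\{2^t,Z\}$, then condition 3 and Lemma 3 put $M^+$ and $M^-$ themselves in the pool.

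Otherwise $|K(t)|<Z$ and $|K(t)|<2^t$. By condition 2, the string tests in (b) are exact, and by Lemma 4 so are the pattern tests. Also by Lemma 4, the search examines at most $(|\Sigma|+t^2)|K(t)|^4$ extensions, each with at most $(t+1)|K(t)|$ small instances. It therefore finishes, and the pool includes $\mathcal P_t$. Lemma 5, applied to $M^+$ and $M^-$, proves the claim.

It follows that an NBW $C$ passes if and only if $L(C)\subseteq L$. If the inclusion holds, all its witnesses are in $L$. If it fails, $L(C)$ meets a pool language contained in $\overline L$, and that witness is answered no.

Hence $L(H)=L$, and a deterministic automaton is confirmed exactly when it recognizes $L$. The output is therefore correct. Lemma 6, with $t=\mathit{nd}(L)$ and $Y$ consisting of the two codes, proves part 2.

For part 3, let $D$ be the DPW for $L$ with the least code. Put $t=\mathit{nd}(L)+\mathit{dp}(L)$, which is polynomial in $\mathit{dp}(L)$. Take the sample of Lemma 6 for $t$ and the codes of $M^+$, $M^-$ and $D$. The preceding argument applies to all its supersets.

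Suppose first that $L\in\mathrm{DBW}\cap\mathrm{DCW}$. The number of right congruence classes is at most $\mathit{dp}(L)\le t\le s$. Add the sample for $\mathrm{ID}^\omega$ from Section 2.1. On every superset, $\mathrm{ID}^\omega$ finishes with the same minimum weak DBW, which is confirmed and output.

Now suppose $L\notin\mathrm{DBW}\cap\mathrm{DCW}$, so that no weak DBW is confirmed. Some reachable strongly connected component of $D$ contains both an accepting and a rejecting closed walk, since otherwise $D$ could be made into a weak DBW. This component is not a simple cycle. So one of its states lies on two cycles of length at most $t$ whose labels begin with different letters.

Going to that state and making $t$ choices between the two cycles gives $2^t$ live strings of length at most $t+t^2$. Thus $|K(t)|\ge2^t$, and Lemma 3 shows that the code of $D$ is listed, however large $s$ is. No confirmed DPW has a smaller code, so the output is always the NBW obtained from $D$.

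This proves part 3, and with it identification in the limit. □

*Proof of Theorem 2.* Simulate a membership query about $(u,v)$ by a subset query about an automaton for $\{uv^\omega\}$, as in [2]. Redefine passing so that $C$ passes when the subset query about $C$ is answered yes. For $L(H)=L$ it now suffices that $L$ alone be a union of pool languages. The argument above shows this whenever $t\ge\mathit{nb}(L)$ and $Y$ contains the code of $M^+$. The rest of the proof is unchanged. □

We do not know whether the samples in part 2 of Theorem 1 can be made stable.

## A Appendix: The size measure in Theorem 1

### A.1 Both automata are needed

The counting argument used against nondeterministic automata in [4, 9] also works in the presence of membership queries.

**Proposition 7.** *Let $\Sigma=\{a,b\}$, and take as size measure either $\mathit{nb}(L)$ or $\mathit{nb}(\overline L)$. No learner for the regular ω-languages from positive data and membership queries has both characteristic samples polynomial in that measure and running time polynomial in that measure and $\mathit{size}(S)$.*

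*Proof.* Let $Q_k$ be the product of the first $k$ primes, and let
$$J_k=\bigcup_{j\ge1}a^{jQ_k}\,b\,\Sigma^\omega.$$
The language $\overline{J_k}$ has an NBW of size polynomial in $k$. It accepts $a^\omega$ and $b\Sigma^\omega$, or guesses one of the first $k$ primes that does not divide the number of initial $a$'s. Every pair representing a word of $J_k$ has size greater than $Q_k\ge2^k$.

For the measure $\mathit{nb}(L)$, take the union of the characteristic samples of $\Sigma^\omega$ and $\overline{J_k}$. For large $k$ it is a sample of both languages, and the learner has no time to ask a query that separates them. It gives the same output for both, a contradiction.

For the measure $\mathit{nb}(\overline L)$, the characteristic sample of $J_k$ must be empty for large $k$. The learner then cannot separate $J_k$ from $\emptyset$. □

Together with Theorem 2, this shows that subset queries about NBWs are strictly stronger than membership queries in this setting.

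### A.2 Other acceptance conditions

The proof of Theorem 1 uses the Büchi condition only through (F1)–(F3). It therefore applies to any type of nondeterministic automaton for regular ω-languages that includes NBWs and satisfies these facts. We describe one such type.

An **extended automaton** is a nondeterministic transition system with two further parts. The first is a list of Streett pairs $(R_i,G_i)$ of sets of states. The second is a **monitor**, which is a partial deterministic transition system whose letters are the transitions of the automaton. A run is accepting if both of the following hold.

- For each $i$, if it visits $R_i$ infinitely often, then it visits $G_i$ infinitely often.
- No suffix of it can be read forever from any state of the monitor.

An NBW is the special case with one pair and an empty monitor. Fact (F1) is immediate, and disjoint unions give (F3).

For (F2), form the product of the two automata, keeping both lists of pairs and the disjoint union of the monitors. It remains to test emptiness and produce a witness. Start with the reachable strongly connected components. Whenever one meets $R_i$ but misses $G_i$, delete its states in $R_i$ and decompose it again. Every accepting run eventually stays in one of the surviving components.

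For each surviving component $U$ that has a transition, build a walk inside $U$. Keep track of the set of monitor states reached by reading the walk from all monitor states. While this set has an element $q$, search breadth-first for a continuation inside $U$ that $q$ cannot read.

If there is no such continuation, then by strong connectivity every infinite walk in $U$ can be read from some monitor state. In that case no accepting run stays in $U$. If there is one, append it; the tracked set shrinks. Once the set is empty, extend the walk to a nonempty closed walk that visits all of $U$. Reaching this walk and repeating it forever gives an accepting run. All these steps take polynomial time.

**Corollary 8.** *Theorem 1 holds with extended automata in place of NBWs, both as outputs and in the definition of $\mathit{nd}(L)$. The characteristic samples in part 2 then have size polynomial in that of any deterministic Rabin, Streett or Muller automaton, consistent layered automaton, or chain of history-deterministic co-Büchi automata for $L$.*

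*Proof.* The first assertion follows from (F1)–(F3). For the second, we give small extended automata for $L$ and $\overline L$ in each case.

Rabin automata translate into NBWs of polynomial size. Deterministic Rabin and Streett automata complement into each other.

For a Muller automaton with an explicit table, order the states and put the characteristic vectors of the accepting sets in a binary trie. Each leaf, and each missing branch, specifies that certain states occur infinitely often and certain others finitely often. These are Streett conditions. Their unions give $L$ and $\overline L$, respectively.

A layered automaton is a sequence of deterministic transition systems, each mapped into the preceding one by a morphism, with the first one complete. Consider infinite runs on a suffix of the input that begin above the current state of the first layer. Call such a run *maximal* if no suffix of it is the image of a run in the next layer. A consistent layered automaton accepts exactly when there is a maximal run in an even layer, and rejects exactly when there is one in an odd layer [7, Section 3.3]. An extended automaton can guess this run and use the next layer as its monitor.

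For a chain $L_1\supseteq\cdots\supseteq L_d$, put $L_0=\Sigma^\omega$ and $L_{d+1}=\emptyset$. Both $L$ and $\overline L$ are unions of differences $L_i\setminus L_{i+1}$. Each $L_i$ has a small NBW, so it suffices to recognize $\overline{L_i}$.

Without adding states, the automaton for $L_i$ can be taken to have two properties [1]: every state reached on a string $x$ recognizes $x^{-1}L_i$, and the non-rejecting transitions are deterministic. Then $w\in L_i$ exactly when $w=xw'$ for some $x$ and $w'$ such that a state recognizing $x^{-1}L_i$ reads $w'$ without a rejecting transition. The right congruence automaton of $L_i$, which has no more states, therefore recognizes $\overline{L_i}$ when the non-rejecting transitions are used as its monitor. □
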